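# Collapse And First-Order Rewriting Under Equality Constraints Without Unique Names

Claude

*Autonomous unpublished manuscript*

## Abstract

Equality-generating dependencies (*egds*) are a known obstacle to first-order query rewriting. When database values can be merged, that is, without the unique name assumption, Marnette showed that one functional dependency can leave a one-atom query with no finite rewriting. This paper asks which unions of Boolean conjunctive queries do have a finite rewriting in this setting, and whether they can be recognized.

We introduce the *collapse* of an egd, which equates values across all matches of its body, however unrelated. For any finite set of constant-free tgds and egds, either collapsing the egds never changes the certain answer to the query, or the query is LogSpace-hard in data complexity. Two results follow for frontier-guarded tgds with arbitrary egds. First, the existence of a finite rewriting reduces to finitely many entailment tests. It is therefore decidable for egds alone, and for egds with weakly acyclic frontier-guarded tgds. Second, every query has a finite rewriting or is LogSpace-hard, even where entailment is undecidable.

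These results assume that databases may use the predicates of the egds and, recursively, of the tgds that feed them. This always holds in Marnette's setting. Decidability needs the assumption: if one unary predicate is excluded from databases, rewritability becomes undecidable for monadic Datalog rules with egds.

## 1 Introduction

The languages of the Datalog$^\pm$ family combine *tuple-generating dependencies* (tgds) and *equality-generating dependencies* (egds), of the respective forms
$$\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)\qquad\text{and}\qquad\phi(x,y,\bar z)\to x=y .$$
A standard way to answer a query under such rules is to compile the rules into the query. The result, when it exists, is a finite union of conjunctive queries that can be run directly on the data.

Marnette [19] gave a resolution procedure for arbitrary tgds and egds, over databases whose values may be merged. He observed that egds rarely allow a finite rewriting. His example is the query $R(z,z)$ under $A(u,x),A(u,y)\to x=y$. This raises a question: *which queries are the exceptions, and can we recognize them?* Running resolution does not answer it, because the procedure does not stop in the negative case. Three lines of work are relevant.

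**Equality.** Several authors have shown that the transitivity of equality takes particular queries outside first-order logic. This was done for DL-Lite without unique names [1], for keys [4], and recently for entity resolution [22]. The LogSpace lower bounds in [1, 22] encode graph connectivity by chains of equalities, and we use the same device. These works exhibit hard queries but do not classify a given one.

**Boundedness.** First-order rewritability is decidable for monadic Datalog [9] and for frontier-guarded tgds [2, 3]. It is also decidable for Horn description logics with functional roles [6], under the unique name assumption. These results do not cover egds that merge data. The Datalog encoding of egds uses a binary, transitive, unguarded predicate, and boundedness is undecidable for binary Datalog [14]. Tree automata do not apply directly either, since Marnette's example can already compare the lengths of two paths.

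**Dichotomies.** A gap between first-order definability and LogSpace-hardness is known for constraint satisfaction over finite templates [15] and over a class of infinite templates [10]. A finer trichotomy is known for the description logic $\mathcal{EL}$ [16].

Our starting point is that a finite rewriting cannot tell a long chain of equalities from the same chain with one link missing. It must then behave as if unrelated matches of an egd were connected. In Marnette's example, a rewritable query cannot distinguish "$A$ is a function" from "$A$ is a constant function". Egds of the second kind can be simulated with unary predicates, which brings the theory of guarded tgds back into play.

### Structure and Main Contributions

Section 2 fixes the setting, which has no constants and no unique name assumption. Results (1) to (3) assume a *transparent* data schema (Definition 1). This holds in particular when databases may use all predicates, as in [19]. As in [19], *guarded* means frontier-guarded.

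**(1)** In Section 3, we prove that under arbitrary tgds and egds, a query is either unaffected by collapsing the egds or LogSpace-hard.

**(2)** In Sections 4.1 and 4.2, we reduce rewritability under guarded tgds and arbitrary egds to entailment under the same dependencies. This extends the decidability result of [2, 3], which we use, to every such class with decidable entailment.

**(3)** In Section 4.3, we show that every query under guarded tgds and arbitrary egds has a finite rewriting or is LogSpace-hard. This covers inclusion dependencies with functional dependencies.

**(4)** In Section 5, we show that without transparency, rewritability is undecidable for monadic Datalog rules with egds.

## 2 Preliminaries

**Instances and Dependencies.** An *instance* $I$ is a set of atoms over a finite schema $\sigma$, with variables as arguments. Its set of variables is $\mathcal V_I$. A *match* of $I$ in $J$ is a mapping $h$ with $I[h]\subseteq J$, and $J\models I$ means that one exists. For a set $\mathcal Q$ of instances, $J\models\mathcal Q$ means that $J\models Q$ for some $Q\in\mathcal Q$.

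A tgd is a rule $B\to H$, where the variables of $H$ outside $B$ are existential. It is *guarded* if some atom of $B$, the *guard*, contains $\mathcal V_B\cap\mathcal V_H$. An egd is a rule $B\to x=y$, where $x$ and $y$ are distinct variables of $B$. Throughout, $\Sigma$ is a finite set of tgds and egds, and the query $\mathcal Q$ is a finite set of finite instances. Bodies and members of $\mathcal Q$ are non-empty.

**Semantics.** A *countermodel* for $D$ is a possibly infinite instance $M$ with $M\models D$, $M\models\Sigma$ and $M\not\models\mathcal Q$. We let $\mathsf{Cert}(\Sigma,\mathcal Q)$ be the class of finite instances that have no countermodel. An *entailment test* asks whether a given instance is in this class. The class is closed under matches: if it contains $D$, it contains every finite $D'$ with $D'\models D$.

**Chase.** A chase step takes a match $h$ of the body of a dependency. For a tgd, it adds the head, with fresh existential variables. For an egd, it merges $h(x)$ and $h(y)$. We use two standard facts [5].

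- $D\in\mathsf{Cert}(\Sigma,\mathcal Q)$ iff finitely many steps of $\Sigma$ lead from $D$ to an instance satisfying $\mathcal Q$.
- A step of $\Sigma$ does not change membership in $\mathsf{Cert}(\Sigma,\mathcal Q)$.

**Rewritings.** We fix a *data schema* $\sigma_0\subseteq\sigma$. A *database* is a finite instance over $\sigma_0$, and $\mathsf{Cert}_0(\Sigma,\mathcal Q)$ is the class of databases in $\mathsf{Cert}(\Sigma,\mathcal Q)$. A *finite rewriting* of $(\Sigma,\mathcal Q)$ is a finite set $\mathcal R$ of databases such that, for all databases $D$,
$$D\in\mathsf{Cert}_0(\Sigma,\mathcal Q)\quad\text{iff}\quad D\models\mathcal R .$$
By closure under matches, one exists iff there is a bound $k$ such that every member of $\mathsf{Cert}_0(\Sigma,\mathcal Q)$ contains a member with at most $k$ atoms.

**Definition 1.** The *scope* of $\Sigma$ is the least set of predicates that contains the predicates of the egds, and that contains all predicates of a tgd whenever it contains a predicate of its head. The data schema is *transparent* if it includes the scope.

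The data schema is transparent when $\sigma_0=\sigma$, and also when $\Sigma$ has no egds.

**Hardness.** We write L for LogSpace. Hardness refers to data complexity and first-order reductions. An L-hard class is not in $\mathrm{AC}^0$ [13], so it has no finite rewriting.

We reduce from the problem $\mathsf{SamePath}$. Its input is a disjoint union $G$ of directed paths, the first vertex $s$ of some path, and the last vertex $t\ne s$ of some path. It asks whether $s$ and $t$ lie on the same path. Deciding whether $s$ precedes $t$ on a single directed path is L-complete [11]. Deleting the edge entering $s$ and the edge leaving $t$ reduces that problem to $\mathsf{SamePath}$, which is thus L-hard.

## 3 Collapsing the Egds

### 3.1 Definition and Main Property

**Definition 2.** The *collapse* of an egd $r:B(x,y,Z)\to x=y$ is the egd
$$r^c:\ B(x,y,Z),\ B(x',y',Z')\ \to\ x=y',$$
where the two copies of $B$ share no variable. We obtain $\Sigma^c$ from $\Sigma$ by collapsing every egd and keeping the tgds.

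An instance satisfies $r^c$ iff $x$ and $y$ together take at most one value over all matches of $B$. In particular $r^c$ implies $r$, so $\mathsf{Cert}(\Sigma,\mathcal Q)\subseteq\mathsf{Cert}(\Sigma^c,\mathcal Q)$.

**Theorem 1.** *Let $\Sigma$ be any finite set of tgds and egds, with a transparent data schema. If $\mathsf{Cert}_0(\Sigma,\mathcal Q)\neq\mathsf{Cert}_0(\Sigma^c,\mathcal Q)$, then $\mathsf{Cert}_0(\Sigma,\mathcal Q)$ is L-hard. In particular, the two classes are equal whenever $(\Sigma,\mathcal Q)$ has a finite rewriting.*

*Proof.* Write $\mathcal C=\mathsf{Cert}(\Sigma,\mathcal Q)$. By assumption, some database outside $\mathcal C$ has a chase sequence under $\Sigma^c$ that ends in an instance satisfying $\mathcal Q$.

Call a dependency *inner* if all its predicates are in the scope, and *outer* otherwise. An outer dependency is a tgd that creates no atom over the scope. An outer step followed by an inner step can therefore be swapped without changing the result. (If the inner step is a merge, compose the outer match with it.) So we may assume that all inner steps come first. By transparency, every egd step is then applied to a database.

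The sequence starts outside $\mathcal C$ and ends inside it. Consider a step from some $I\notin\mathcal C$ to some $J\in\mathcal C$. It is not a step of $\Sigma$, so it applies the collapse of an egd $r:B(x,y,Z)\to x=y$. Thus $I$ is a database, there are matches $h_1,h_2$ of $B$ in $I$, and $J$ results from merging the distinct variables $h_1(x)$ and $h_2(y)$.

Let $(G,s,t)$ be an input of $\mathsf{SamePath}$. Identify $s$ with $h_1(x)$ and $t$ with $h_2(y)$, and regard the other vertices as fresh variables. Define the database
$$I_G\ =\ I\ \cup\bigcup_{(u,v)\text{ edge of }G}B(u,v,Z_{uv}),$$
where each $Z_{uv}$ is a fresh copy of $Z$. Since $I$ and $B$ are fixed, this is a first-order reduction. There are two cases.

**(1)** Suppose that $s$ and $t$ lie on the same path. Let $g$ be a match of $I_G$ in a model $M$ of $\Sigma$. Since $M\models r$, we have $g(u)=g(v)$ for every edge, hence $g(s)=g(t)$. So $g$ induces a match of $J$ in $M$, and $M\models\mathcal Q$. Therefore $I_G\in\mathcal C$.

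**(2)** Suppose that they lie on different paths. Let $g$ be a match of $I$ in a countermodel $M$. Since $M\models r$,
$$gh_1(x)=gh_1(y)=g(s)\qquad\text{and}\qquad gh_2(x)=gh_2(y)=g(t).$$
Map the copies of $B$ along the path of $s$ by $gh_1$, and all other copies by $gh_2$. By the equalities above, these mappings agree with each other and with $g$ on shared variables. So $M\models I_G$, and $I_G\notin\mathcal C$. ∎

### 3.2 First Consequences

**Example 1.** Let $\sigma_0=\sigma=\{A\}$ and $\Sigma=\{A(u,x),A(u,y)\to x=y\}$. Let $P_n$ be the directed $A$-path with $n$ atoms. Then $P_2$ is a model of $\Sigma$, but chasing it with $\Sigma^c$ creates a loop, which satisfies every query. By Theorem 1, every conjunctive query $Q$ with $P_2\not\models Q$ is L-hard under $\Sigma$.

The remaining conjunctive queries are equivalent to $P_1$ or $P_2$, and each is its own rewriting. For $P_2$, this is because a database with no match of $P_2$ has a match in the model $P_1$.

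The next result shows which egds can occur in a language where *all* queries are rewritable. It generalizes Proposition 2 of [19].

**Corollary 1.** *Let the data schema be transparent and contain a binary predicate $R$ that does not occur in $\Sigma$. If the query $R(z,z)$ has a finite rewriting under $\Sigma$, then $\Sigma$ and $\Sigma^c$ are logically equivalent.*

*Proof.* Suppose that a model $M$ of $\Sigma$ violates some $r^c$, through matches $h_1,h_2$ of $B$ with $h_1(x)\ne h_2(y)$. We may assume that $M$ has no $R$-atom. Let $\alpha=R(h_1(x),h_2(y))$. The database $B[h_1]\cup B[h_2]\cup\{\alpha\}$ entails $R(z,z)$ under $\Sigma^c$. Under $\Sigma$, it has the countermodel $M\cup\{\alpha\}$. This contradicts Theorem 1. ∎

Invariance under collapse is not sufficient for rewritability, even without tgds.

**Example 2.** The egd $A(u),E(u,x),A(y)\to x=y$ is equivalent to its collapse. The query $\{A(v),F(v)\}$ is entailed by each database
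$$\{A(v_0),E(v_0,v_1),\ldots,E(v_{n-1},v_n),F(v_n)\}$$
and by none of its proper subsets. So it has no finite rewriting.

## 4 Guarded Tgds With Arbitrary Egds

We use three published results. In the first two, $\Gamma$ is a finite set of guarded tgds and the data schema is arbitrary.

- **(F1)** One can compute a Datalog program that defines $\mathsf{Cert}_0(\Gamma,\mathcal Q)$ and in which every rule has a body atom containing all head variables [2, Section 5].
- **(F2)** It is decidable whether $\mathsf{Cert}_0(\Gamma,\mathcal Q)$ is first-order definable [2, 3]. By Rossman's theorem [21], this is equivalent to having a finite rewriting.
- **(F3)** Containment of a Datalog program in a union of conjunctive queries is decidable [8].

### 4.1 From Collapse To Guardedness

We adapt the substitution-free simulation of [18], which replaces joins by atoms of a binary equality predicate. For collapsed egds, unary predicates suffice. For each egd $r\in\Sigma$ we introduce a unary *marker* $\mathsf M_r$, which is not added to the data schema.

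**Splittings.** A *splitting* of a finite instance $B$ is obtained in two steps.

1. Replace each occurrence of each variable $v$ by a copy of $v$. Different occurrences may receive the same copy.
2. For each $v$ with at least two copies, choose one egd $r$ and add $\mathsf M_r(v')$ for every copy $v'$ of $v$.

Up to renaming, $B$ has finitely many splittings. Let $\mathcal Q^m$ consist of the splittings of the members of $\mathcal Q$. Let $\Sigma^m$ consist of the following tgds.

- **(tgd)** For each tgd $B\to H$ of $\Sigma$ and each splitting $B'$ of $B$, the tgd $B'\to H'$. Here $H'$ is obtained by replacing each variable of $\mathcal V_B\cap\mathcal V_H$ by one of its copies occurring in the guard.
- **(egd)** For each egd $r:B\to x=y$ of $\Sigma$ and each splitting $B'$ of $B$, the tgds $B'\to\mathsf M_r(v')$, where $v'$ ranges over the copies of $x$ and $y$.
- **(link)** For all egds $r,r'$, the tgd $\mathsf M_r(u),\mathsf M_{r'}(u),\mathsf M_{r'}(v)\to\mathsf M_r(v)$.

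All these tgds are guarded.

**Lemma 1.** *If the tgds of $\Sigma$ are guarded, then $\mathsf{Cert}_0(\Sigma^c,\mathcal Q)=\mathsf{Cert}_0(\Sigma^m,\mathcal Q^m)$.*

*Proof.* We translate countermodels for a database $D$ in both directions.

Let $M$ be a countermodel under $(\Sigma^c,\mathcal Q)$. For each egd $r:B\to x=y$, let $\mathsf M_r$ hold of the values of $x$ and $y$ in the matches of $B$. Each marker then holds of at most one element. So (link) holds, and a match of a splitting of any instance $B$ gives the same value to all copies of a variable. Such a match thus induces a match of $B$. It follows that (tgd) and (egd) hold and that $\mathcal Q^m$ fails.

Conversely, let $M$ be a countermodel under $(\Sigma^m,\mathcal Q^m)$. Write $u\approx v$ if $u=v$ or some marker holds of both. By (link), two markers that share an element have the same extension. Hence $\approx$ is an equivalence, and each class with at least two elements is the extension of a marker. Let $\pi$ be the quotient map, and let $M'$ be the image under $\pi$ of the $\sigma$-atoms of $M$. Then $M'\models D$.

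Every match $h$ of a finite instance $B$ in $M'$ *lifts*: some splitting of $B$ has a match $h'$ in $M$ with $\pi h'(v')=h(v)$ for all copies $v'$ of each $v$. To see this, choose for each atom of $B$ a preimage in $M$ of its image under $h$. Give two occurrences of $v$ the same copy iff they receive the same element of $M$. If $v$ gets several copies, then the class $h(v)$ is the extension of a marker, which we choose for $v$.

By lifting, $M'\not\models\mathcal Q$. For a tgd of $\Sigma$, lift a match of its body, apply (tgd) in $M$, and project by $\pi$. This shows that $M'$ satisfies the tgd. For an egd $r$, lift two matches $h_1,h_2$ of its body. By (egd), both $h_1(x)$ and $h_2(y)$ are the class marked by $\mathsf M_r$. So $M'\models r^c$. ∎

### 4.2 From Rewritability To Entailment

**Theorem 2.** *There is an algorithm that takes a finite set $\Sigma$ of guarded tgds and arbitrary egds, a transparent data schema and a query $\mathcal Q$. It either reports correctly that $(\Sigma,\mathcal Q)$ has no finite rewriting, or outputs a finite set $\mathcal R$ of databases for which the following are equivalent:*

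1. *$(\Sigma,\mathcal Q)$ has a finite rewriting;*
2. *$\mathcal R\subseteq\mathsf{Cert}(\Sigma,\mathcal Q)$;*
3. *$\mathcal R$ is a finite rewriting of $(\Sigma,\mathcal Q)$.*

*Proof.* Use (F2) to decide whether $(\Sigma^m,\mathcal Q^m)$ has a finite rewriting. If not, neither does $(\Sigma,\mathcal Q)$, by Theorem 1 and Lemma 1.

Otherwise, compute the program given by (F1). For $k=1,2,\ldots$, let $\mathcal R_k$ be the set of databases with at most $k$ atoms that it accepts, up to renaming. Use (F3) to test whether the program is contained in $\mathcal R_k$. The test succeeds for some $k$, and we output $\mathcal R=\mathcal R_k$. By Lemma 1, $\mathcal R$ is a finite rewriting of $(\Sigma^c,\mathcal Q)$.

Statement 1 implies statement 2 by Theorem 1. Assume statement 2. Every database satisfying $\mathcal R$ is then in $\mathsf{Cert}_0(\Sigma,\mathcal Q)$, by closure under matches. Every member of this class is in $\mathsf{Cert}_0(\Sigma^c,\mathcal Q)$, and so satisfies $\mathcal R$. This gives statement 3, which implies statement 1. ∎

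**Corollary 2.** *Over transparent data schemas, the existence of a finite rewriting is decidable for every class of sets of guarded tgds and egds that has decidable entailment. A rewriting can be computed when one exists. This applies to arbitrary sets of egds, and to arbitrary egds combined with a weakly acyclic [12] set of guarded tgds.*

The entailment tests cannot be avoided in general.

**Proposition 1.** *For guarded tgds and egds, entailment reduces to the existence of a finite rewriting with $\sigma_0=\sigma$.*

*Proof.* Given $D$, $\Sigma$ and $\mathcal Q$, take fresh binary predicates $E$ and $R$. Add $\{R(z,z)\}$ to $\mathcal Q$ and the egd $E(x,y)\to x=y$ to $\Sigma$. For every predicate $P$, including $E$ and $R$, add the guarded tgd $P(\bar x)\to D$, in which all variables of $D$ are existential.

If $D$ entails the original query, then every non-empty database entails the new one, so there is a finite rewriting.

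Otherwise, let $M$ be a countermodel for $D$ over the original schema. An $E$-path from $v_0$ to $v_n$, together with $R(v_0,v_n)$, entails the new query. Each proper subset has a countermodel, obtained by merging its $E$-connected variables and adding a disjoint copy of $M$. Since $n$ is arbitrary, there is no finite rewriting. ∎

For guarded tgds with egds over transparent data schemas, rewritability and entailment are thus Turing-equivalent. Without further restriction both are undecidable, since entailment is undecidable for inclusion and functional dependencies [7].

### 4.3 From Unboundedness To Hardness

We first treat tgds alone, by a pumping argument based on monadic second-order logic (MSO).

**Lemma 2.** *Let $\Gamma$ be a finite set of guarded tgds, with any data schema. If $(\Gamma,\mathcal Q)$ has no finite rewriting, then $\mathcal C=\mathsf{Cert}_0(\Gamma,\mathcal Q)$ is L-hard.*

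*Proof.* Take the program given by (F1), and let $w$ bound the number of variables in its rules.

**Definability.** View a database as its incidence structure, whose elements are its variables and its atoms. We allow isolated variables and repeated atoms. By induction on derivations, the variables of each derived atom occur together in one input atom. A derived relation can therefore be described by finitely many sets of input atoms, one for each tuple of argument positions. So $\mathcal C$ is defined by an MSO sentence, which says that every such interpretation that is closed under the rules contains the goal.

By *type* we mean MSO type at the quantifier rank of this sentence. For a fixed number of distinguished elements, there are finitely many types. When two structures are glued along distinguished elements, their types determine the type of the result [17].

**Large minimal databases.** Unfolding a derivation of the goal from $D\in\mathcal C$ gives a member of $\mathcal C$ that has treewidth less than $w$ and has a match in $D$. It contains an inclusion-minimal member $T$ of $\mathcal C$. Since there is no finite rewriting, these databases $T$ have unbounded size.

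Take a binary tree decomposition of such a $T$, with bags of size at most $w$ and with the atoms assigned to distinct leaves. Descend from the root, always to a child with at least half of the remaining atoms. This gives at least $\log_2|T|$ sets
$$T\supseteq T_1\supsetneq T_2\supsetneq\cdots$$
such that each $S_i=\mathcal V_{T_i}\cap\mathcal V_{T\setminus T_i}$ has at most $w$ elements.

**A repeatable segment.** By the sunflower lemma, for $T$ large enough we can pass to an arbitrarily long subsequence in which the $S_i$ have equal size and a common pairwise intersection. List $S_i$ as $(\bar p,\bar s_i)$, where $\bar p$ lists this intersection and the tuples $\bar s_i$ are pairwise disjoint.

For $i<j$, the *segment* $T_i\setminus T_j$ has as distinguished elements $\bar p$, the left tuple $\bar s_i$ and the right tuple $\bar s_j$. The product $K\cdot K'$ glues disjoint copies of two segments. It identifies their tuples $\bar p$, and the right tuple of $K$ with the left tuple of $K'$.

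By Ramsey's theorem, there are $i_1<i_2<i_3<i_4$ such that all six segments between them have the same type. Put
$$U=T\setminus T_{i_1},\qquad K_j=T_{i_j}\setminus T_{i_{j+1}}\ \ (j=1,2,3),\qquad W=T_{i_4},$$
with $(\bar p,\bar s_{i_1})$ distinguished in $U$ and $(\bar p,\bar s_{i_4})$ in $W$. A variable shared by two of these five pieces lies in every $S_{i_j}$ between them. Hence $T=U\cdot K_1\cdot K_2\cdot K_3\cdot W$.

Let $O$ be the segment with the same distinguished elements as $K_2$ and no atoms. By minimality of $T$, we have $U\cdot K_1\cdot O\cdot K_3\cdot W\notin\mathcal C$. The segments $K_1$, $K_2$, $K_3$ and $K_1\cdot K_2$ have the same type, so all powers of $K=K_1$ have this type. For all $n\ge1$, we obtain
$$U\cdot K^n\cdot W\in\mathcal C\qquad\text{and}\qquad U\cdot K^n\cdot O\cdot K^n\cdot W\notin\mathcal C .$$

**Reduction.** Given an input $(G,s,t)$ of $\mathsf{SamePath}$, take one shared tuple $\bar p$ and a fresh tuple for each vertex. Place a copy of $K$ on each edge, attach $U$ at $s$, and attach $W$ at $t$.

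If $s$ and $t$ lie on the same path, the resulting database contains some $U\cdot K^n\cdot W$ and is in $\mathcal C$. Otherwise it has a match in $U\cdot K^n\cdot O\cdot K^n\cdot W$ for large $n$. Indeed, we can send the path of $t$ to the end of the second block $K^n$, and every other path to the start of the first block. So the database is not in $\mathcal C$. ∎

**Theorem 3.** *Let $\Sigma$ be a finite set of guarded tgds and arbitrary egds, with a transparent data schema. Then either $(\Sigma,\mathcal Q)$ has a finite rewriting or $\mathsf{Cert}_0(\Sigma,\mathcal Q)$ is L-hard. In particular, finite rewritability, first-order definability and membership in $\mathrm{AC}^0$ coincide.*

*Proof.* Suppose that the class is not L-hard. By Theorem 1 and Lemma 1, it equals $\mathsf{Cert}_0(\Sigma^m,\mathcal Q^m)$. By Lemma 2, it has a finite rewriting. ∎

## 5 Hiding One Predicate

The proof of Theorem 1 places copies of an egd body in a database. This is impossible when the body mentions a predicate outside the data schema. We show that one such predicate is enough to lose decidability.

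**Theorem 4.** *Without transparency, the existence of a finite rewriting is undecidable for guarded tgds and egds. This holds even if $\sigma\setminus\sigma_0$ consists of one unary predicate $N$ and every tgd is a Datalog rule whose head is a single $N$-atom.*

For these dependencies entailment is decidable, as they have no existential variables. If $N$ is added to the data schema, rewritability is decidable too, by Corollary 2.

*Proof.* We reduce from the halting problem for deterministic two-counter machines started with empty counters [20]. The machine has an initial state $q_0$ and a halting state $q_{\mathrm{halt}}\ne q_0$. For each $q\ne q_{\mathrm{halt}}$ and each outcome $z\in\{0,+\}^2$ of the zero tests, it has a transition $\delta(q,z)=(q',d_1,d_2)$. Here $d_i\in\{-1,0,1\}$, and $d_i\ne-1$ if $z_i=0$. Let $(q_t,a_t,b_t)$ be the configuration at time $t$, and note that $a_t,b_t\le t$.

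**Construction.** The data schema has unary predicates $\mathit{Zero}$ and $\mathit{End}$, a binary predicate $S$, and a ternary predicate $C_q$ for each state $q$. The tgds are
$$\mathit{Zero}(x)\to N(x),$$
$$C_q(x,u,v),N(x),N(u),N(v),S(x,y)\to N(y)\qquad(q\ne q_{\mathrm{halt}}).$$
In each egd body and each member of $\mathcal Q$ below, we implicitly add $N(v)$ for every variable $v$.

**(a)** The query contains $\{\mathit{End}(x)\}$ and $\{S(x,y),\mathit{Zero}(y)\}$. We include the egds
$$\mathit{Zero}(x),\mathit{Zero}(x')\to x=x',\qquad S(x,y),S(x,y')\to y=y',\qquad S(x,y),S(x',y)\to x=x'.$$

**(b)** For each state $p$, let $B=\{\mathit{Zero}(x),C_p(x,v_1,v_2)\}$. If $p\ne q_0$, put $B$ in $\mathcal Q$. Otherwise, include $B\to v_i=x$ for $i=1,2$.

**(c)** For each transition $\delta(q,z)=(q',d_1,d_2)$ and each state $p$, let $B$ consist of
$$S(x,y),\quad C_q(x,u_1^0,u_2^0),\quad C_p(y,v_1,v_2),\quad S(u_1^0,u_1^1),\quad S(u_2^0,u_2^1),$$
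together with, for $i=1,2$, the atom $\mathit{Zero}(u_i^0)$ if $z_i=0$ and the atom $S(u_i^{-1},u_i^0)$ otherwise. If $p\ne q'$, put $B$ in $\mathcal Q$. Otherwise, include $B\to v_i=u_i^{d_i}$ for $i=1,2$.

Write $\mathcal C=\mathsf{Cert}(\Sigma,\mathcal Q)$. We show that there is a finite rewriting iff the machine halts.

**The machine does not halt.** For each $m$, the database
$$\{\mathit{Zero}(0),\mathit{End}(m)\}\cup\{S(t,t+1),\,C_{q_t}(t,a_t,b_t)\mid t<m\}$$
is in $\mathcal C$, because the tgds derive $N(m)$. Deleting any atom $S(t,t+1)$ and adding $N(0),\ldots,N(t)$ gives a model of $\Sigma$ in which $\mathcal Q$ fails. So every subset in $\mathcal C$ has at least $m$ atoms, and there is no finite rewriting.

**The machine halts at time $\ell$.** Let $D\in\mathcal C$ be a database. It has a $\mathit{Zero}$-atom, since otherwise it would be its own countermodel. We chase $D$ in stages, up to stage $\ell+1$ at most. The result of stage $t$ is $D_t$.

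- Stage $0$ derives $N(y)$ for all $y$ with $\mathit{Zero}(y)$, and merges these variables into one, called $n_0$.
- Stage $t+1$ is *enabled* if $D_t$ has an atom $S(n_t,y)$ and an atom $C_q(n_t,n_i,n_j)$ with $q\ne q_{\mathrm{halt}}$ and $i,j\le t$. It derives $N(y)$ for all $y$ with $S(n_t,y)\in D_t$, and merges these variables into one, called $n_{t+1}$.

The names $n_i$ follow later merges, so they need not denote distinct variables. Let $m\le\ell+1$ be the last stage performed, and let $P$ be the restriction of $D_m$ to $n_0,\ldots,n_m$. These are exactly the variables satisfying $N$ in $D_m$.

**Fact 1.** $P\in\mathcal C$.

Suppose instead that $g$ is a match of $P$ in a countermodel. If $g(n_i)=g(n_j)$ with $i<j$, the last egd of (a) gives $g(n_0)=g(n_{j-i})$. Then $\{S(x,y),\mathit{Zero}(y)\}$ has a match, a contradiction. So the $n_i$ are distinct and $g$ is injective on them. It follows that $P$ satisfies all egds and does not satisfy $\mathcal Q$.

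We claim that for $t\le\min(m,\ell)$, every configuration atom of $P$ with first argument $n_t$ equals $C_{q_t}(n_t,n_{a_t},n_{b_t})$. For $t=0$ this follows from (b). For the step to $t+1$, note that stage $t+1$ was enabled. So $P$ has a configuration atom at $n_t$, which is correct by induction. Since $a_t,b_t\le t<m$, the auxiliary atoms required by (c) are in $P$. Then (c) forces every configuration atom at $n_{t+1}$ to be correct.

Stage $\ell+1$ would need a non-halting configuration atom at $n_\ell$. Hence $m\le\ell$, and stage $m+1$ is not enabled.

We now check that $D_m$ is a countermodel for $D$. The egds hold and $\mathcal Q$ fails, because their matches lie in $P$. The first tgd holds by stage $0$. The second tgd has no match with $x=n_m$, as stage $m+1$ is not enabled. Consider $x=n_t$ with $t<m$. Since the $n_i$ are distinct, no stage after $t$ merged anything with $n_t$. So its only $S$-successor in $D_m$ is $n_{t+1}$, which satisfies $N$. This contradicts $D\in\mathcal C$ and proves Fact 1.

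**Fact 2.** If a stage leads from $I$ to $I'$, and $J'\subseteq I'$ is in $\mathcal C$, then some $J\subseteq I$ with $|J|\le4|J'|+5$ is in $\mathcal C$.

Consider stage $t+1$. Put in $J$ one preimage of each atom of $J'$ other than $N(n_{t+1})$. Add $S(n_t,y)$ for each merged variable $y$ occurring in these preimages, and add at least one such atom. Finally, add the enabling configuration atom and the $N$-atoms of its arguments. The size bound holds because arities are at most three. Chasing $J$ derives $N(y)$ for the chosen variables $y$ and merges them, which yields a match of $J'$. So $J\in\mathcal C$. Stage $0$ is treated in the same way, with the atoms $\mathit{Zero}(y)$.

The size of $P$ and the number of stages are bounded independently of $D$. Starting from Fact 1 and applying Fact 2 to each stage in reverse order, we obtain a subset of $D$ that is in $\mathcal C$ and has bounded size. So there is a finite rewriting. ∎

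The proof of Theorem 2 uses transparency only through Theorem 1. Hence Theorem 1 also fails without it.

## 6 Conclusion and Future Work

**Which Queries Are Rewritable.** Without unique names and over a transparent data schema, a query has a finite rewriting exactly when it is unaffected by collapsing the egds and has a finite rewriting after the collapse. For guarded tgds, every other query is L-hard. We do not know whether this dichotomy holds without transparency. Our proof of Theorem 1 relies on the completeness of the chase, so it also leaves open the case of entailment over finite models.

**How To Recognize Them.** In the same setting, and for guarded tgds with arbitrary egds, rewritability is decidable whenever entailment is. We have not determined the exact complexity, even for egds alone. The algorithm of Theorem 2 runs its entailment tests on an explicit rewriting of the collapsed problem, which can be very large. Can these tests be carried out without constructing it?
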